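# Nonlinear Functional Estimation in Polynomial Time: Functional Detectability and Disjoint NP Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a detectable function of the state of a nonlinear system can also be estimated efficiently. The systems are discrete-time and unconstrained, with a globally Lipschitz model that can be evaluated in polynomial time. An estimator is efficient if its running time is polynomial in the elapsed time, the bit length of the data, and the requested number of digits. We show that every exponentially functional detectable system in this class admits an efficient stable estimator if and only if every disjoint NP pair is P-separable. This condition holds if P = NP, and it implies that integers can be factored in polynomial time. Sufficiency follows from a bisection estimator that retains the detectability rate and, up to an arbitrarily small loss, the gain. For necessity, we realize every disjoint NP pair by a time-invariant, exponentially functional detectable system with 16 states. If the pair is not P-separable, each efficient estimator makes exponentially large errors infinitely often along some noise-free solution, although full information estimation converges exponentially. As an example, we obtain one fixed system for which efficient stable estimation is equivalent to efficient factoring.

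## 1 Introduction

Often only a function of the state of a dynamical system is needed, and this function may be recoverable from measurements even when the state is not. Muntwiler, Köhler and Zeilinger [16] characterized this situation: a stable functional estimator exists if and only if the system is incrementally input/output-to-output stable (δ-IOOS). Their estimator uses full information estimation (FIE), which solves a nonconvex program of growing size at every time step. They left open how to design computationally efficient estimators for the same systems.

For state estimation under exponential detectability, moving horizon estimation (MHE) resolves this issue [1, 19]. One might therefore expect that only the right functional version of MHE is missing. In this paper, we show that for effectively given Lipschitz systems the question is equivalent to an open problem of complexity theory. In particular, the answer is negative unless integers can be factored in polynomial time, whatever the structure of the estimator.

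### 1.1 Related Work

Linear functional observers go back to [12], and existence conditions are given in [6]. Nonlinear designs under additional hypotheses include [11] and the functional KKL observers of [21]. For general nonlinear systems, [16] proves the stability of FIE. For systems with unknown constant parameters, [17] gives a fixed-horizon scheme that is practically stable. These works do not give lower bounds on computation.

Classical hardness results in control concern analysis and design problems in which the model is the input [2], for example observability of piecewise linear systems [20]. The complexity of computing the optimal prediction error of a stationary process is determined in [3]. Here the system is fixed, its detectability is known, and the estimator only has to be stable. To our knowledge, the complexity of this task has not been determined before.

Disjoint NP pairs originate in the foundations of cryptography [7, 8]. The closest conceptual precedent for our result is Mundici's connection between Craig interpolants and NP ∩ coNP [15], where a uniquely determined quantity may also be hard to compute. We borrow three tools:

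- the simulation of Turing machines by planar maps [10, 14];
- the envelopes of McShane's extension theorem [13];
- the idea of detecting additive manipulation by storing a value together with its square [4, 5].

### 1.2 Contribution

We consider exponentially δ-IOOS systems that are unconstrained, globally Lipschitz, and computable in polynomial time (Section 2). In Section 3, we reduce stable functional estimation for any such system to the separation of a disjoint NP pair (Theorem 7).

In Section 4, we prove a converse. For every disjoint NP pair, we construct a system that has an efficient stable estimator exactly when the pair is P-separable (Theorem 8). Together, these results give our main statement, Corollary 9: exponential functional detectability guarantees an efficient stable estimator throughout this class if and only if all disjoint NP pairs are P-separable. The equivalence persists if the estimator is only required to have a bounded error in the absence of noise.

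The main difficulty is to make the constructed system detectable. The δ-IOOS inequality must hold for all initial states and all noise sequences. Large noise shared by two solutions can reprogram a simulated machine and make it write its hidden data to the virtual output. We overcome this with a quadratic check, through which any such interference reveals the hidden state in the measurements.

Section 5 shows that FIE can be NP-hard for a fixed system that has an efficient stable estimator. It also contrasts our result with state estimation. Section 6 presents the factoring example. All lower bounds are worst-case statements about specially constructed systems.

### 1.3 Notation

For vectors and matrices, $\|\cdot\|$ is the largest absolute value of an entry. The set $\mathbb I_{[a,b]}$ consists of the integers from $a$ to $b$. The function $\operatorname{sat}(s)=\min\{\max\{s,0\},1\}$ acts entrywise, and $\mathcal{KL}$ is the usual class of comparison functions. We call a map *piecewise polynomial* if it is given by a finite formula in its arguments, rational constants, sums, products and maxima. Rational numbers are represented as fractions of binary integers.

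## 2 Problem Setup

We use the system class of [16],
$$
x_{t+1}=f(x_t,w_t,t),\qquad y_t=h(x_t,w_t,t),\qquad z_t=\phi(x_t), \tag{1}
$$
with state $x_t\in\mathbb R^{n_x}$, process and measurement noise $w_t\in\mathbb R^{n_w}$, measurement $y_t$, and virtual output $z_t$.

**Assumption 1 (Effective model).** States and noise are unconstrained. The maps $f,h,\phi$ are globally Lipschitz in $(x,w)$, uniformly in $t$. At rational arguments, they can be evaluated with error at most $2^{-k}$ in time polynomial in $t$, $k$, and the bit length of the arguments.

Globally Lipschitz piecewise polynomial models satisfy this assumption. It ensures that *simulation is efficient*: from a rational initial state and noise sequence, all states and outputs up to time $t$ can be computed within $2^{-k}$ in polynomial time. Indeed, their integer parts have polynomial length, and rounding errors are amplified by at most $2^{O(t+1)}$.

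A *record* on $[t_0,t]$ is a tuple $D=(x_{t_0},\{w_j\}_{j=t_0}^{t-1},\{y_j\}_{j=t_0}^{t-1})$. For $\lambda\in(0,1)$, let
$$
\|D\|_\lambda=\max\Big\{\lambda^{t-t_0}\|x_{t_0}\|,\ \max_{j\in\mathbb I_{[t_0,t-1]}}\lambda^{t-j-1}\|(w_j,y_j)\|\Big\}.
$$
Every solution of (1) has a record. An estimator receives a record $\bar D$, consisting of a prior $\bar x_{t_0}$, noise estimates $\bar w_j$, and measurements $\bar y_j$. This record need not belong to a solution.

**Definition 2 (Functional detectability [16]).** System (1) is *exponentially δ-IOOS* with gain $C>0$ and rate $\lambda\in(0,1)$ if, for all $0\le t_0\le t$, any two solutions on $[t_0,t]$ satisfy
$$
\|z_t-\tilde z_t\|\le C\|D-\tilde D\|_\lambda. \tag{2}
$$

We have merged the three gains and three rates of [16], and we take $C$ and $\lambda$ rational.

**Definition 3 (Efficient estimator).** A *functional estimator* maps $t_0$, a rational record $\bar D$ on $[t_0,t]$, and an integer $k\ge0$ to a rational estimate $\hat z_t$. It is *efficient* if a deterministic Turing machine computes it in time polynomial in $t$, $k$, and the bit length of $\bar D$.

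The machine and the polynomial may depend arbitrarily on the system. Thus offline design is free, all past data may be stored, and the effort per step may grow with time.

**Definition 4 (Input-to-output stability).** A functional estimator is *δ-IOS* if there is $\beta\in\mathcal{KL}$ such that
$$
\|z_t-\hat z_t\|\le\max\Big\{\beta(\|x_{t_0}-\bar x_{t_0}\|,t-t_0),\ \max_{j\in\mathbb I_{[t_0,t-1]}}\beta(\|(w_j-\bar w_j,y_j-\bar y_j)\|,t-j-1)\Big\}+2^{-k}
$$
for all its inputs and all solutions on $[t_0,t]$. It is *exponentially δ-IOS* with gain $C$ and rate $\lambda$ if, for the same inputs and solutions,
$$
\|z_t-\hat z_t\|\le C\|D-\bar D\|_\lambda+2^{-k}. \tag{3}
$$

These are the stability notions of [16], with an allowance of $2^{-k}$ for rounding.

**Remark 5 (Necessity of detectability).** If any estimator, efficient or not, satisfies (3), then (2) holds with the same constants. As in [16], apply (3) to both solutions. Then let $\bar D\to\tilde D$ and $k\to\infty$.

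For a noise-free solution with $t_0=0$ and rational measurements, the *nominal error* $e_t$ is the value of $\|z_t-\hat z_t\|$ obtained with $\bar x_0=0$, $\bar w=0$, $\bar y=y$, and $k=t$. The nominal error of a δ-IOS estimator tends to zero.

## 3 Functional Estimation and Disjoint NP Pairs

In this section, we identify a decision problem whose solution suffices for stable estimation.

### 3.1 Disjoint NP Pairs

**Definition 6 ([8]).** A *disjoint NP pair* consists of two disjoint sets $\mathcal A,\mathcal B\subseteq\{0,1\}^*$ in NP. A *separator* is a set $\mathcal S$ with $\mathcal A\subseteq\mathcal S$ and $\mathcal B\cap\mathcal S=\emptyset$. The pair is *P-separable* if it has a separator in P.

If P = NP, every pair is P-separable. Inseparable pairs exist if $\mathrm P\ne\mathrm{NP}\cap\mathrm{coNP}$, since one can take a language and its complement. They also exist if $\mathrm P\ne\mathrm{UP}$, that is, if worst-case injective one-way functions exist [8].

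### 3.2 Estimator Design

Every solution certifies that an estimate obeying (3) must lie near its own virtual output. Hence "the estimate must exceed $\theta$" and "the estimate must be below $\theta$" both have checkable certificates. Detectability says that the two statements never hold together, so a separator allows bisection in $\theta$.

**Theorem 7.** Let system (1) satisfy Assumption 1 and be exponentially δ-IOOS with gain $C$ and rate $\lambda$. For every rational $C'>C$, there is a disjoint NP pair with the following property. Given membership queries to any separator, an exponentially δ-IOS estimator with gain $C'$ and rate $\lambda$ can be computed in polynomial time.

The proof is given in Appendix A.1. By Remark 5, the theorem attains the rate of any exponentially δ-IOS estimator and comes arbitrarily close to its gain.

## 4 Detectable Systems of Prescribed Complexity

We now realize an arbitrary disjoint NP pair by a detectable system (Section 4.1) and derive the main equivalence (Section 4.2).

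### 4.1 System Construction

Fix a disjoint NP pair $(\mathcal A,\mathcal B)$ and a rational $\lambda\in(0,1)$.

**The machine.** We use a one-tape Turing machine with two total transition functions, one of which is selected at each step by a choice bit. Each control state has a *label* in $\{0,1,2,3\}$ and a *verdict* in $\{-1,0,1\}$. Unless specified otherwise, the label is 2 and the verdict is 0.

Starting from a blank tape, the machine first guesses a binary word $u$. It spends two steps on each letter, and the second step enters a state labelled by that letter. It then guesses one of $\mathcal A,\mathcal B$ and a membership certificate for $u$, and runs the corresponding verifier. If verification fails, it idles forever. Otherwise it idles for a freely chosen time and then enters an absorbing state with label 3. The verdict of this state is $+1$ for $\mathcal A$ and $-1$ for $\mathcal B$.

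Finite runs from the initial configuration have two properties.

- **(M1)** Let $u$ be the word formed by the labels 0 and 1 of a run. If the last label is not 3, the final verdict is 0. Otherwise, either $u\in\mathcal A$ and the verdict is $+1$, or $u\in\mathcal B$ and it is $-1$.
- **(M2)** From any word $u$, one can compute in polynomial time a sequence $l_0(u),\dots,l_T(u)$, with $T=T(u)\ge1$, that ends in 3 and whose labels 0 and 1 spell $u$. If $u\in\mathcal A\cup\mathcal B$, it is the label sequence of a run.

For (M2), take $T$ to be a polynomial bound on the time needed to guess and verify, and let the machine idle until then. The labels therefore reveal neither the certificate nor the sign of the verdict.

**Planar encoding.** We follow [10, 14]. Number the control states and tape symbols by $0,\dots,b/2-1$, with $b$ even. A configuration is a pair of infinite words $(U,V)$. Here $U$ is the control state followed by the tape to the left of the head, read leftwards, and $V$ is the tape from the head rightwards. Its code is
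$$
c=\Big(\sum_{i\ge1}2U_ib^{-i},\ \sum_{i\ge1}2V_ib^{-i}\Big)\in[0,1]^2.
$$

Codes with given $(U_1,U_2,V_1)$ lie in a rectangle, and these finitely many rectangles are at least $b^{-2}$ apart. On each rectangle, a transition replaces fixed prefixes and is therefore affine in $c$. Multiply each affine map by a piecewise linear cutoff that is 1 on its own rectangle and 0 on the others, then add and saturate. This gives Lipschitz piecewise polynomial maps $G_0,G_1:[0,1]^2\to[0,1]^2$ that implement the two transitions. Let $G_2$ be the constant map whose value is the code $c^\circ$ of the initial configuration. The symbol 2 thus acts as a *reset*.

Codes with different control states differ by at least $1/b$ in their first entry. Hence there are Lipschitz piecewise linear maps $\ell:[0,1]^2\to[0,3]$ and $a:[0,1]^2\to[-1,1]$ that return the label and verdict of a configuration at all points within distance $\gamma=1/(4b)$ of its code.

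**The core dynamics.** For $\sigma\in\{0,1,2\}$, let $I_\sigma=[4\sigma/9,(4\sigma+1)/9]$ and
$$
\mu_\sigma(s)=\operatorname{sat}\big(1-18\operatorname{dist}(s,I_\sigma)\big),\qquad
\chi_\sigma(s)=\operatorname{sat}\big(2-18\operatorname{dist}(s,I_\sigma)\big).
$$
The three functions $\chi_\sigma$ have disjoint supports, and $\mu_\sigma(s)>0$ implies $\chi_\sigma(s)=1$. For $p=(s,c,m)\in[0,1]^4$, define
$$
G(p)=\begin{pmatrix}
\operatorname{sat}\big(\sum_\sigma\chi_\sigma(s)(9s-4\sigma)\big)\\[2pt]
\sum_\sigma\chi_\sigma(s)G_\sigma(c)\\[2pt]
\rho\,\big[(\mu_0(s)+\mu_1(s))\,m+\mu_2(s)\big]
\end{pmatrix}\in[0,1]^4. \tag{4}
$$
The digits of $s$ supply choice bits and resets. The *amplitude* $m$ is restored by a reset and decays while the machine runs.

Let the integer $L\ge2$ be a Lipschitz constant of $G_0$, $G_1$, $a$, and of $G$ for every $\rho\in(0,1]$. Then fix a rational $\rho>0$ such that
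$$
2\rho\le\gamma,\qquad 2\rho\kappa L\le1,\qquad\text{where }\kappa=L/\lambda. \tag{5}
$$

**The systems.** The first system has state $x=(\xi,Q,z)$, where $\xi\in\mathbb R^4$, $Q$ is a symmetric $4\times4$ matrix, and $z\in\mathbb R$ is the virtual output. Thus $n_x=15$. With $p=(s,c,m)=\operatorname{sat}(\xi)$, let
$$
\begin{aligned}
F(x)&=\big(G(p),\ G(p)G(p)^\top,\ m\,a(c)\big),\\
H(x)&=\big(\xi-p,\ pp^\top-Q,\ m,\ \ell(c),\ \chi_2(s)\big).
\end{aligned}
$$
The system is
$$
x_{t+1}=F(x_t)+w^x_t,\qquad y_t=H(x_t)+v_t, \tag{6}
$$
with noise $w=(w^x,v)$ and $w^x=(w^\xi,w^Q,w^z)$. It is time-invariant and piecewise polynomial, and every state and measurement is subject to additive noise.

The second system adds a measured, unstable scale $r\in\mathbb R$ without process noise. Take $F$ and $H$ as constructed for the rate $\lambda/2$, and let
$$
r_{t+1}=2r_t,\qquad X_{t+1}=2\check F(r_t,X_t)+w^x_t,\qquad y_t=\big(r_t,\check H(r_t,X_t)\big)+v_t. \tag{7}
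$$
Here $\check F(r,X)=|r|F(X/|r|)$ and $\check H(r,X)=|r|H(X/|r|)$, extended continuously to $r=0$. The virtual output is the last entry of $X$, and $n_x=16$.

### 4.2 Theoretical Analysis

**Theorem 8.** Let $(\mathcal A,\mathcal B)$ be a disjoint NP pair and let $\lambda\in(0,1)$ be rational. Systems (6) and (7) satisfy Assumption 1 and are exponentially δ-IOOS with rate $\lambda$. Moreover:

(a) For every separator $\mathcal S$, each system has an exponentially δ-IOS estimator with rate $\lambda$ that is computable in polynomial time with at most one membership query to $\mathcal S$.

(b) Suppose that the pair is not P-separable. For each system and every efficient estimator, there is a noise-free solution with $\|x_0\|\le1$ and rational measurements such that, for every $\epsilon>0$ and infinitely many $t$,
$$
e_t\ge2^{-t^\epsilon}\ \text{ for system (6)},\qquad e_t\ge2^{\,t-t^\epsilon}\ \text{ for system (7)}.
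$$

The proof is given in Appendices A.2 and A.3. The estimator in (a) looks back to the most recent of three events. If this is the initial time, the amplitude has decayed enough to hide the initial error. If it is a significant disturbance, the measurement $pp^\top-Q$ reveals the core state. If it is a reset, the machine has since performed a valid run, and the separator supplies the verdict. For (b), long waiting periods make the length of each run negligible compared with the elapsed time.

Thus system (6) has an efficient exponentially δ-IOS estimator if and only if the pair is P-separable. For system (7), the same is true with arbitrary $\mathcal{KL}$ gains. This yields the main result.

**Corollary 9.** Let $\mathcal C$ be the class of exponentially δ-IOOS systems satisfying Assumption 1. The following statements are equivalent.

1. Every disjoint NP pair is P-separable.
2. Every system in $\mathcal C$ has an efficient exponentially δ-IOS estimator.
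3. Every system in $\mathcal C$ has an efficient δ-IOS estimator.
4. Every time-invariant system in $\mathcal C$ with 16 states and a scalar linear $\phi$ has an efficient estimator whose nominal error is bounded along each noise-free solution with rational measurements.

**Proof.** **Sufficiency:** Statement 1 implies Statement 2 by Theorem 7. Statement 2 implies Statement 3, and Statement 3 implies Statement 4, by Definition 4.

**Necessity:** If some pair is not P-separable, the associated system (7) violates Statement 4 by Theorem 8(b). ∎

A complexity hypothesis is therefore unavoidable in the lower bound. An unconditional counterexample to Statement 2 would prove $\mathrm P\ne\mathrm{NP}$.

## 5 Discussion

We compare the results with FIE (Section 5.1), recursive observers (Section 5.2), and state estimation (Section 5.3).

### 5.1 Relation to Full Information Estimation

FIE searches for a solution that explains the data, whereas Theorem 7 only locates a value on which all good explanations agree. The first task can be much harder than the second.

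**Proposition 10.** For $(\mathcal A,\mathcal B)=(\mathrm{SAT},\emptyset)$, system (6) has an efficient exponentially δ-IOS estimator. However, for any positive definite weights and any discount factor $\eta\in[\lambda,1)$, it is NP-hard to approximate the optimal value of the quadratic FIE problem of [16, Sec. 4.3] for this system within any constant factor.

The proof is given in Appendix B.1. Hardness of the FIE program thus does not imply hardness of stable estimation.

### 5.2 Relation to Recursive Functional Observers

Consider an observer of any finite order whose initialization, update and output maps are globally Lipschitz and computable in polynomial time. It can be simulated efficiently, so Theorem 8(b) applies to it. The same holds for any moving horizon scheme whose update at time $t$ takes polynomially many bit operations. If inseparable pairs exist, a general design of either kind must rely on more than exponential δ-IOOS.

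### 5.3 Special Case — State Estimation

The obstruction disappears when the whole state is exponentially detectable.

**Proposition 11.** If system (1) satisfies Assumption 1 and is exponentially δ-IOOS with $\phi(x)=x$, then it has an efficient exponentially δ-IOS estimator.

This is the known contraction argument for MHE [9, 19], combined with a count of bit operations. We include it in Appendix B.2 for comparison. The argument needs the error bound at the end of one window to control the entire initial error of the next. For a general $\phi$, inequality (2) does not provide this.

## 6 Example

Let $\mathcal A$ consist of the binary encodings of pairs of positive integers $(n_1,n_2)$ for which $n_1$ has a divisor in $\mathbb I_{[2,n_2]}$. Let $\mathcal B$ be its complement. A divisor certifies membership in $\mathcal A$. For well-formed inputs, the prime factorization of $n_1$ with primality certificates [18] certifies membership in $\mathcal B$. Hence $(\mathcal A,\mathcal B)$ is a disjoint NP pair, and its only separator is $\mathcal A$.

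By bisection in $n_2$, the set $\mathcal A$ is in P if and only if integers can be factored in polynomial time. Theorem 8 with $\lambda=1/2$ gives the following.

**Corollary 12.** There is a time-invariant, exponentially δ-IOOS system with 16 states, satisfying Assumption 1, that has an efficient δ-IOS estimator if and only if integers can be factored in deterministic polynomial time.

The measurements of this system announce an integer, while its factorization stays in unmeasured states. The virtual output then answers one question about the factors. All solutions that explain the measurements give the same answer, so the virtual output is detectable. Computing that answer amounts to factoring.

## 7 Conclusion

Functional detectability ensures that the measurements determine the virtual output, but determining it may still be computationally hard. For unconstrained, exponentially δ-IOOS systems with an effective Lipschitz model, we showed that efficient stable estimators always exist if and only if all disjoint NP pairs are P-separable. Each pair is realized by one time-invariant system with 16 states. Unless factoring is easy, the tractability of exponentially detectable state estimation therefore does not extend to functional estimation. Identifying structural conditions that restore it for physical models remains open.

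## A Proofs of Sections 3 and 4

### A.1 Proof of Theorem 7

The entries of $z$ can be treated separately, with the index of the entry included in the instances below. We therefore assume that $z$ is scalar.

A solution is determined by $\zeta=(x_{t_0},w_{t_0},\dots,w_{t-1})$. Denote its record by $D(\zeta)$ and its final virtual output by $z(\zeta)$. Let $\bar\zeta$ be the corresponding part of $\bar D$, and set
$$
J(\zeta)=\|D(\zeta)-\bar D\|_\lambda,\qquad g^\pm(\zeta)=z(\zeta)\pm C'J(\zeta).
$$
By (2) and the triangle inequality,
$$
|z(\zeta)-z(\tilde\zeta)|\le C\big(J(\zeta)+J(\tilde\zeta)\big),\qquad\text{so}\qquad g^-(\zeta)\le g^+(\tilde\zeta) \tag{A.1}
$$
for all $\zeta,\tilde\zeta$.

**Part I: The pair.** Let $\varepsilon=2^{-k-2}$. Fix a polynomial-time simulation algorithm that, for rational $\zeta$, returns rational values $g^\pm_\varepsilon(\zeta)$ within $\varepsilon$ of $g^\pm(\zeta)$. An instance consists of $\bar D$, a rational $\theta$, and integers $t_0,k,n_b$ written in unary. It belongs to

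- $\mathcal A$ if $g^-_\varepsilon(\zeta)>\theta+\varepsilon$ for some rational $\zeta$ of bit length at most $n_b$;
- $\mathcal B$ if $g^+_\varepsilon(\zeta)<\theta-\varepsilon$ for some rational $\zeta$ of bit length at most $n_b$.

Both sets are in NP. A common instance would give $g^-(\zeta)>\theta>g^+(\tilde\zeta)$, contradicting (A.1).

**Part II: The estimator.** By simulating $\bar\zeta$, compute an integer $\Theta\ge1+|z(\bar\zeta)|+CJ(\bar\zeta)$ of polynomial bit length. By (A.1),
$$
|z(\zeta)|\le\Theta+CJ(\zeta)\quad\text{for all }\zeta. \tag{A.2}
$$
Put $J_{\max}=2\Theta/(C'-C)$. If $J(\zeta)\le J_{\max}$, then $\|\zeta-\bar\zeta\|\le\lambda^{-t}J_{\max}$. The functions $g^\pm$ have Lipschitz constants $2^{O(t+1)}$. We can therefore compute a polynomially bounded $n_b$ such that each such $\zeta$ has a rational approximation $\zeta'$ of bit length at most $n_b$ with $|g^\pm(\zeta')-g^\pm(\zeta)|\le\varepsilon$.

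Fix this $n_b$ and identify instances with their thresholds $\theta$. By (A.2), $\theta^-=-\Theta$ is not in $\mathcal B$, and $\theta^+=\Theta$ is not in $\mathcal A$. Query the separator at the midpoint. If the midpoint belongs to the separator, it replaces $\theta^-$. Otherwise it replaces $\theta^+$. This preserves $\theta^-\notin\mathcal B$ and $\theta^+\notin\mathcal A$. After polynomially many steps we have $\theta^+-\theta^-\le\varepsilon$, and we return $\hat z_t=\theta^-$.

**Part III: The error.** If $J(\zeta)>J_{\max}$, then (A.2) gives
$$
|z(\zeta)-\hat z_t|\le2\Theta+CJ(\zeta)\le C'J(\zeta).
$$
Otherwise, the approximation $\zeta'$ satisfies $g^-_\varepsilon(\zeta')\le\theta^++\varepsilon$ and $g^+_\varepsilon(\zeta')\ge\theta^--\varepsilon$. Hence
$$
g^-(\zeta)\le\hat z_t+4\varepsilon,\qquad g^+(\zeta)\ge\hat z_t-3\varepsilon.
$$
In both cases, (3) holds with gain $C'$. ∎

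### A.2 Proof of Theorem 8(a) and of Detectability

Both $F$ and $H$ are sums of a linear map and a Lipschitz piecewise polynomial function of $\operatorname{sat}(\xi)$. Thus system (6) satisfies Assumption 1. Parts I–III prove (a) for this system, and Part IV treats system (7). Detectability then follows from Remark 5 with the separator $\mathcal S=\mathcal A$.

By time invariance, let $t_0=0$. At time 0, return $\phi(\bar x_0)$.

**Part I: The estimator.** We estimate $z_{t+1}$, $t\ge0$, from a record on $[0,t+1]$. For a solution, write $p_j=(s_j,c_j,m_j)=\operatorname{sat}(\xi_j)$. For $j\ge1$, define the *defect* $d_j=p_j-G(p_{j-1})\in[-1,1]^4$. Let
$$
R(p,d)=pp^\top-(p-d)(p-d)^\top=pd^\top+dp^\top-dd^\top.
$$
The dynamics (6) give
$$
d_j=w^\xi_{j-1}-(\xi_j-p_j),\qquad R(p_j,d_j)=w^Q_{j-1}+(p_jp_j^\top-Q_j). \tag{A.3}
$$
The terms in parentheses are the first two blocks of $H(x_j)$.

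Set $\bar H_j=\bar y_j-\bar v_j$, and denote its last three entries by $\bar m_j,\bar\ell_j,\bar\chi_j$. Define $\bar d_j$ and $\bar R_j$ by substituting $\bar w_{j-1}$ and $\bar H_j$ into the right-hand sides of (A.3), and clip $\bar d_j$ to $[-1,1]^4$. Let $\bar m=\operatorname{sat}(\bar m_t)$.

Call $j\in\mathbb I_{[1,t]}$ *quiet* if $\|\bar d_j\|\le\bar m\kappa^{t-j}/8$. Call it *regular* if it is quiet and $\bar\chi_{j-1}<1/2$. Let $\tau$ be the largest index that is not regular, with $\tau=0$ if there is none, and put $n=t-\tau$. We distinguish three cases.

- **(E1)** If $\tau=0$, set $\hat p_0=\operatorname{sat}(\bar\xi_0)$.
- **(E2)** If $\tau\ge1$ is not quiet, let $\hat p_\tau$ minimize $\|R(p,\bar d_\tau)-\bar R_\tau\|$ over $p\in[0,1]^4$. This is a linear program of fixed size.
- **(E3)** If $\tau\ge1$ is quiet, round $\bar\ell_\tau,\dots,\bar\ell_t$ to nearest integers, and let $u$ be the word formed by the resulting zeros and ones. If the last integer is not 3, set $\hat a=0$. Otherwise set $\hat a=1$ if $u\in\mathcal S$, and $\hat a=-1$ if not.

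In (E1) and (E2), propagate
$$
\hat p_j=(\hat s_j,\hat c_j,\hat m_j)=\operatorname{sat}\big(G(\hat p_{j-1})+\bar d_j\big),\qquad j\in\mathbb I_{[\tau+1,t]}, \tag{A.4}
$$
and set $\hat a=a(\hat c_t)$. In all cases, return $\hat z_{t+1}=\bar m\hat a+\bar w^z_t$.

All steps except (A.4) use exact arithmetic on rationals of polynomial length. Carrying out (A.4) with $k+O(t+1)$ binary digits changes the result by at most $2^{-k}$. The running time is thus polynomial, and it remains to analyze the exact recursion.

**Part II: The recent past of a solution.** Fix any solution. Let $E=\|D-\bar D\|_\lambda$ and $E_j=\lambda^{j-t-1}E$, so that $E_j$ is nonincreasing in $j$. The definition of the norm and (A.3) yield
$$
\begin{gathered}
\|x_0-\bar x_0\|\le E_0,\qquad\|H(x_j)-\bar H_j\|\le2E_{j+1},\\
\|d_j-\bar d_j\|\le3E_j,\qquad\|R(p_j,d_j)-\bar R_j\|\le3E_j.
\end{gathered} \tag{A.5}
$$
Since $z_{t+1}=m_ta(c_t)+w^z_t$, we have
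$$
|z_{t+1}-\hat z_{t+1}|\le3E_t+\bar m\,|a(c_t)-\hat a|. \tag{A.6}
$$
If $\bar m\le24E_t$, the last term is at most $48E_t$. From now on, assume $\bar m>24E_t$. Then $m_t\ge\bar m/2>0$. Moreover, $\kappa\ge1/\lambda$ gives
$$
E_j\le\tfrac1{24}\bar m\kappa^{t-j}\ \text{ for } j\le t,\qquad\|d_j\|\le\tfrac14\bar m\kappa^{t-j}\ \text{ for quiet }j. \tag{A.7}
$$

We show by backward induction that
$$
m_j\ge\tfrac12\bar m\,(2\rho)^{j-t},\qquad j\in\mathbb I_{[\tau,t]}. \tag{A.8}
$$
This holds for $j=t$. Suppose that it holds at a quiet index $j$. By (5) and (A.7), $m_j\ge\bar m\kappa^{t-j}/2\ge2\|d_j\|$. The last entry of $G(p_{j-1})$ is therefore at least $m_j/2>0$. Consequently, there is exactly one symbol $\sigma_{j-1}$ with $\mu_{\sigma_{j-1}}(s_{j-1})>0$. The corresponding function $\chi_{\sigma_{j-1}}$ equals 1 at $s_{j-1}$, and the other two vanish. By (4),
$$
\|c_j-G_{\sigma_{j-1}}(c_{j-1})\|\le\|d_j\|,\qquad m_j\le2\rho. \tag{A.9}
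$$

From $m_j\le1$ we also get $\bar m\kappa^{t-j}\le2$, so $E_j\le1/12$ by (A.7). Then (A.5) gives $|\bar\chi_{j-1}-\chi_2(s_{j-1})|\le1/6$. It follows that $j$ is regular if and only if $\sigma_{j-1}\ne2$.

If $j>\tau$, then $j$ is regular, so the last entry of $G(p_{j-1})$ is at most $\rho m_{j-1}$. This gives $m_{j-1}\ge m_j/(2\rho)$ and completes the induction. Taking $j=\tau$ in (A.8), we obtain
$$
\bar m\kappa^n\le2m_\tau(2\rho\kappa)^n\le2m_\tau L^{-n}\le2. \tag{A.10}
$$

**Part III: The three cases.** In (E1) and (E2), equations (A.4) and (A.5) imply $\|p_j-\hat p_j\|\le L\|p_{j-1}-\hat p_{j-1}\|+3E_j$. Since $L\ge2$,
$$
\|p_t-\hat p_t\|\le L^n\big(\|p_\tau-\hat p_\tau\|+3E_\tau\big),\qquad\text{where}\quad L^nE_\tau=\kappa^nE_t. \tag{A.11}
$$

*Case (E1).* Here $\|p_0-\hat p_0\|\le E_0$. Thus (A.10) and (A.11) give $\bar m\|p_t-\hat p_t\|\le8E_t$.

*Case (E2).* We use the inequality
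$$
\|e\|\,\|d\|\le\tfrac32\,\|ed^\top+de^\top\|,\qquad e,d\in\mathbb R^4. \tag{A.12}
$$
To see it, let $M=ed^\top+de^\top$, and choose entries $i,l$ with $|[d]_i|=\|d\|$ and $|[e]_l|=\|e\|$. Then
$$
|[d]_i[e]_l|\le|M_{il}|+|[e]_i[d]_l|\le|M_{il}|+\tfrac12|M_{ii}|.
$$

On $[0,1]^4\times[-1,1]^4$, the map $R$ is 4-Lipschitz in $d$. By (A.5), the point $p_\tau$ has objective value at most $15E_\tau$ in (E2), and hence so does $\hat p_\tau$. Therefore $e=p_\tau-\hat p_\tau$ satisfies $\|e\bar d_\tau^\top+\bar d_\tau e^\top\|\le30E_\tau$. Since $\tau$ is not quiet, (A.12) gives
$$
\|p_\tau-\hat p_\tau\|\le\frac{45E_\tau}{\|\bar d_\tau\|}\le\frac{360E_\tau}{\bar m\kappa^n}.
$$
With (A.10) and (A.11), this yields $\bar m\|p_t-\hat p_t\|\le366E_t$.

*Case (E3).* All indices in $\mathbb I_{[\tau,t]}$ are quiet, so Part II applies to each of them. It shows that $\sigma_{\tau-1}=2$, that $\sigma_\tau,\dots,\sigma_{t-1}\in\{0,1\}$, and that $m_\tau\le2\rho$. By (A.7) and (A.10), $\|d_j\|\le\rho L^{-n}$ at these indices.

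Let $c^*_\tau=c^\circ,c^*_{\tau+1},\dots,c^*_t$ encode the run with choice bits $\sigma_\tau,\dots,\sigma_{t-1}$. Iterating (A.9) gives
$$
\|c_j-c^*_j\|\le(1+L+\dots+L^n)\,\rho L^{-n}\le2\rho\le\gamma.
$$
Hence $\ell(c_j)$ and $a(c_j)$ are exactly the labels and verdicts of this run. Since $|\bar\ell_j-\ell(c_j)|\le2E_j\le1/6$, rounding recovers the labels. Property (M1) and the definition of a separator give $\hat a=a(c_t)$.

As $a$ is $L$-Lipschitz, (A.6) now yields, in all cases,
$$
|z_{t+1}-\hat z_{t+1}|\le(3+366L)\,\lambda^{-1}\,\|D-\bar D\|_\lambda.
$$

**Part IV: System (7).** We first verify Assumption 1. The linear parts of $F$ and $H$ are unchanged by the scaling. The remaining parts have the form $r\Phi(p)$ for $r>0$, where $p=\operatorname{sat}(\xi/r)$ and $\Phi$ is bounded and Lipschitz. The vector $rp=\min\{\max\{\xi,0\},r\}$ is Lipschitz in $(r,\xi)$, and
$$
r\|p-\tilde p\|\le\|rp-\tilde r\tilde p\|+|r-\tilde r|.
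$$
Hence $r\Phi(p)$ is Lipschitz and tends to zero with $r$. Thus $\check F$ and $\check H$ have a global Lipschitz constant $K$. They can be evaluated exactly with a fixed number of rational operations.

To estimate $z_t$ for $t\ge1$, let $\hat r$ be the first entry of $\bar y_{t-1}-\bar v_{t-1}$, and set $\varrho_j=2^{j-t+1}|\hat r|$. For any solution, with $E=\|D-\bar D\|_\lambda$, we have $|\hat r-r_{t-1}|\le2E$. Hence $\big|\varrho_j-|r_j|\big|\le2E$ for $j\le t-1$. If $\hat r=0$, return $\bar w^z_{t-1}$. The error is then at most $2|r_{t-1}|+E\le5E$.

Otherwise, delete the first entry of all measurements and measurement noises. The sequence $X_j/\varrho_j$ solves (6) with measurements $y_j/\varrho_j$ and noise
$$
\frac{w^x_j+2\check F(r_j,X_j)-2\check F(\varrho_j,X_j)}{\varrho_{j+1}},\qquad
\frac{v_j+\check H(r_j,X_j)-\check H(\varrho_j,X_j)}{\varrho_j}.
$$
Let $D'$ be its record. Form $\bar D'$ from $\bar X_0/\varrho_0$, $\bar w^x_j/\varrho_{j+1}$, $\bar v_j/\varrho_j$, and $\bar y_j/\varrho_j$. Since $\varrho_t/\varrho_j=2^{t-j}$,
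$$
\varrho_t\|D'-\bar D'\|_{\lambda/2}\le2(1+4K)E.
$$
Apply the estimator of Part I, which now has rate $\lambda/2$, to $\bar D'$ with rounding error at most $2^{-k}/\varrho_t$. Multiplying the result by $\varrho_t$ gives (3) with rate $\lambda$. ∎

### A.3 Proof of Theorem 8(b)

**Part I: Noise-free solutions.** For a sequence $\sigma_0\sigma_1\dots$ over $\{0,1,2\}$, initialize system (6) by
$$
s_0=\sum_{j\ge0}4\sigma_j9^{-j-1},\qquad p_0=(s_0,c^\circ,0),\qquad x_0=(p_0,p_0p_0^\top,0).
$$
Then $\|x_0\|\le1$. In the absence of noise, $s_j\in I_{\sigma_j}$ and $c_{j+1}=G_{\sigma_j}(c_j)$. The amplitude satisfies $m_{j+1}=\rho$ if $\sigma_j=2$, and $m_{j+1}=\rho m_j$ otherwise. Furthermore,
$$
y_j=\big(0,0,m_j,\ell(c_j),\mathbf 1[\sigma_j=2]\big),\qquad z_{j+1}=m_ja(c_j).
$$
These values are rational and depend only on $\sigma_0,\dots,\sigma_j$.

Let $\pi$ be a finite symbol sequence, $N\ge1$ an integer, and $u$ a binary word. Put $T=T(u)$, $\tau=|\pi|+N$, and $t=\tau+T+1$. We define a record $\bar D(\pi,N,u)$ on $[0,t]$ with $\bar x_0=0$ and $\bar w=0$. Its first $\tau$ measurements are those produced by $\pi$ followed by $N$ resets. The remaining ones are
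$$
\bar y_{\tau+j}=\big(0,0,\rho^{j+1},l_j(u),\mathbf 1[j=T]\big),\qquad j\in\mathbb I_{[0,T]}.
$$
This record can be computed in time polynomial in $|\pi|$, $N$, and $|u|$, without knowing a certificate for $u$.

Suppose that $u\in\mathcal A\cup\mathcal B$. Extend $\pi$ by $N$ resets, the $T$ choice bits of a run from (M2), and one further reset. Every infinite continuation of this sequence produces exactly the measurements in $\bar D(\pi,N,u)$. By (M1), it has
$$
z_t=\rho^{T+1}\ \text{ if }u\in\mathcal A,\qquad z_t=-\rho^{T+1}\ \text{ if }u\in\mathcal B. \tag{A.13}
$$

**Part II: Infinitely many errors on one solution.** Fix an efficient estimator. We construct nested finite sequences $\pi_1,\pi_2,\dots$, starting with the empty sequence $\pi_1$.

Given $\pi_i$, consider the following test for a word $u$. Run the estimator on $\bar D(\pi_i,(T(u)+1)^i,u)$ with $k=t$, and accept if $\hat z_t>0$. For fixed $i$, this is a polynomial-time algorithm. Since the pair is not P-separable, the test rejects some word of $\mathcal A$ or accepts some word of $\mathcal B$.

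Call this word $u_i$. Let $\pi_{i+1}$ be the corresponding extension from Part I, and let $t_i$ be its length. Then $t_i\ge(T(u_i)+1)^i\ge2^i$.

The sequences $\pi_i$ define one infinite sequence, and hence one noise-free solution. At time $t_i$, the estimate is zero or has the wrong sign. By (A.13),
$$
e_{t_i}\ge\rho^{T(u_i)+1}\ge\rho^{\,t_i^{1/i}}.
$$
For any $\epsilon>0$, the right-hand side is at least $2^{-t_i^\epsilon}$ for all large $i$.

For system (7), take $r_0=1$ and $X_0=x_0$. The noise-free solution is $X_j=2^jx_j$, with measurements $2^j(1,H(x_j))$. Repeat the construction with the records scaled in this way. They remain computable in polynomial time, and (A.13) acquires the factor $2^t$. ∎

## B Proofs of Section 5

### B.1 Proof of Proposition 10

The set of all words separates $(\mathrm{SAT},\emptyset)$, so the first claim follows from Theorem 8(a).

For $t_0=0$, the FIE objective is a sum of fixed positive definite quadratic forms in the blocks of $D-\bar D$. The initial state has weight $\eta^t$, and the blocks at time $j$ have weight $\eta^{t-j-1}$. Since $\eta\ge\lambda^2$, the objective is at least $c_1\|D-\bar D\|_\lambda^2$ for some $c_1>0$. Let $V^*$ be its infimum over all solutions for the record $\bar D(\pi,N,u)$ of Appendix A.3, with $\pi$ empty.

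If $u\in\mathrm{SAT}$, a noise-free solution with $\|x_0\|\le1$ matches all measurements. Hence $V^*\le c_2\eta^N$ for a constant $c_2$.

If $u\notin\mathrm{SAT}$, both $\mathrm{SAT}$ and $\mathrm{SAT}\cup\{u\}$ are separators. On this record, the two estimators of Appendix A.2 use (E3) and return $-\rho^{T+1}$ and $+\rho^{T+1}$, respectively. Both satisfy (3) with the same gain $C$, for every $k$. Thus every solution has $C\|D-\bar D\|_\lambda\ge\rho^{T+1}$, and
$$
V^*\ge c_1\rho^{2(T+1)}/C^2.
$$
Take $N=N_0(T+1)$. For a sufficiently large constant $N_0$, the ratio between the two bounds exceeds any prescribed constant. A constant-factor approximation of $V^*$ therefore decides SAT. ∎

### B.2 Proof of Proposition 11

Choose $M\ge1$ with $5C\lambda^M\le1/2$. Split $[t_0,t]$ into windows of length $M$ and one final shorter window. On each window, use the preceding estimate as the prior, and define $\zeta,\bar\zeta,J$ as in Appendix A.1. The dimension of $\zeta$ is now bounded. The function $J$ has a data-independent integer Lipschitz constant $K$, and $J(\zeta)\ge\lambda^M\|\zeta-\bar\zeta\|$.

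Fix a tolerance $\varepsilon>0$, and consider the scales $\varsigma=\varepsilon,2\varepsilon,4\varepsilon,\dots$ until $\varsigma$ exceeds a computed upper bound on $J(\bar\zeta)$. At each scale, evaluate $J$ within $\varepsilon$ on the grid of mesh $\varsigma/K$ centered at $\bar\zeta$, restricted to the ball of radius $\lambda^{-M}\varsigma$. The number of points per scale is bounded. Let $\hat\zeta$ have the smallest computed value over all scales.

If $J(\zeta)\le J(\bar\zeta)$, the smallest scale with $\varsigma\ge J(\zeta)$ satisfies $\varsigma\le2J(\zeta)+\varepsilon$. Its grid contains a point of cost at most $2\varsigma$. Hence $J(\hat\zeta)\le4J(\zeta)+4\varepsilon$, and comparison with $\bar\zeta$ extends this bound to all $\zeta$.

Return the terminal state of $\hat\zeta$, rounded to accuracy $\varepsilon$. By (2), its error for the true $\zeta$ is at most $5CJ(\zeta)+(4C+1)\varepsilon$. The errors $e$ and $e^+$ at the two ends of a full window thus satisfy
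$$
e^+\le\tfrac12e+5C\max_j\|(w_j-\bar w_j,y_j-\bar y_j)\|+(4C+1)\varepsilon,
$$
where $j$ ranges over the window. For the final window, the factor $1/2$ is replaced by $5C$. Summing the geometric series gives (3) for any rate $\lambda'\in(2^{-1/M},1)$ and a suitable gain, provided that $\varepsilon$ is a sufficiently small constant multiple of $2^{-k}$.

Applying the same recursion to the solution generated by $(\bar x_{t_0},\bar w)$ shows that all rounded estimates have polynomial bit length. The number of scales and the total running time are therefore polynomial. ∎
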